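\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\bR}{\mathbb{R}}

\begin{document}

\title[Structure of shape-constrained Wasserstein projections]{A short proof of the structure theorems for shape-constrained Wasserstein projection}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Shape-constrained density estimation, Wasserstein projection, monotone density, log-concave density}

\begin{abstract}
A density can be estimated under a shape constraint by projecting the empirical distribution onto the model in the $p$-Wasserstein distance. Matsuda and Wong proved that the resulting density has compact support and finitely many pieces, which are constant in the monotone model and log-affine in the log-concave model. We give short and elementary proofs of both theorems for every $p > 1$. In each case we compare the projection with an explicit competitor made of its own chords. We also bound the number of pieces: if the data take $k$ distinct values, there are at most $k$ in the monotone model and at most $k - 1$ in the log-concave model.
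\end{abstract}

\maketitle

\section{Introduction} \label{sec:intro}

In this paper, we give a simpler proof of the main results of Matsuda and Wong \cite{MW26}, which describe the Wasserstein projection estimator of a univariate density under two shape constraints.

Let $\mu_n := \sum_{i=1}^n (1/n)\delta_{x_i}$ be the empirical distribution of real observations $x_1, \ldots, x_n$, and let $k$ be the number of distinct values among them. We wish to fit a distribution from a model $\cF$, given either by the non-increasing densities on $\bR_+ := [0,\infty)$ (Section \ref{sec:monotone}) or by the log-concave densities on $\bR$ (Section \ref{sec:log.concave}).

The classical method is maximum likelihood, studied in \cite{G56} for the first model and in \cite{W02, DR09} for the second. The form of that estimator is easy to find. For instance, replacing a concave log-density by its chords between consecutive observations keeps the likelihood and can only reduce the total mass, so the maximizer is piecewise log-affine.

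The {\it Wasserstein projection estimator} of \cite{MW26} instead solves
\begin{equation} \label{eqn:projection}
\min_{\nu \in \cF} \cW_p(\nu, \mu_n),
\end{equation}
where $\cW_p$ is the $p$-Wasserstein distance and $p > 1$. This criterion depends on the whole density, and the break points of the solution need not be observations. Nevertheless, a comparison with chords still determines its form. We prove the following:
\begin{itemize}
\item For the monotone model and positive data, the projection has a compactly supported density with at most $k$ constant pieces (Theorem \ref{thm:monotone}).
\item For the log-concave model and $k \geq 2$, the projection has a compactly supported density with at most $2k$ log-affine pieces (Theorem \ref{thm:log.concave}).
\end{itemize}
With ``finitely many'' in place of the bounds, these are the two structure theorems of \cite{MW26}.\footnote{They are Theorems 3.6 and 4.7 of the March 2026 version, where $p = 2$. A revised version extends them to all $p > 1$ (Theorems 3.7 and 4.8 there). Our description of the proofs in \cite{MW26}, and all further numbering, refer to the March version.} A separate argument, which the two theorems do not need, lowers $2k$ to $k - 1$ (Proposition \ref{prop:count}).

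The proofs in \cite{MW26}, which are the only earlier ones we know of, start from the variational inequality for projection onto a convex set of quantile functions $Q$. In the monotone case, they derive a complementary slackness condition for the twice integrated residual, and show that its zero set contains neither intervals nor accumulation points. In the log-concave case, they restate the constraint as concavity of $1/Q'$, exclude by perturbation both strict concavity and accumulation of affine pieces, and finish by compactness.

We need none of these steps. The mass transported to a given observation occupies an interval, and moving it closer to that observation lowers the cost. Chords do this without leaving the model, so the projection must coincide with a function built from its chords. In the monotone case this yields compact support at the same time. In the log-concave case we work with the density itself. Displacement convexity is used in neither proof, and the cost is differentiated only once, to rule out point masses.

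Several ingredients come from earlier work. The closest is due to D\"umbgen, Rufibach and Schuhmacher \cite[Theorem 3.5 and Lemma 7.4]{DRS14}. To study maximum likelihood with censored data, they replace a concave log-density on an interval by one with a single change of slope and the same mass. Our Lemma \ref{lem:rearrange} is a variant which also draws the mass towards a prescribed point, and we apply it through the usual proof of the bathtub principle \cite[Theorem 1.14]{LL01}. Piecewise log-affine extremizers under finitely many linear constraints are also familiar from the localization method \cite{FG06}. Chords and tangents of $1/Q'$ appear in \cite{MW26} as directions of perturbation. Finally, the competitors in our Propositions \ref{prop:no.atom} and \ref{prop:lc.basic} are adapted from \cite[Propositions 3.4 and 4.6]{MW26}; there we only shorten the verification.

Section \ref{sec:prelim} fixes the notation. Sections \ref{sec:monotone} and \ref{sec:log.concave} contain the complete proofs of the two theorems and are independent of each other. Section \ref{sec:count} improves the count of pieces, and Section \ref{sec:discussion} lists some remaining questions.

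\section{Optimal transport and Wasserstein projection} \label{sec:prelim}

\subsection{Projection of an empirical distribution}
Fix $p \in (1,\infty)$. For distributions $\nu, \mu$ on $\bR$ with finite $p$-th moments, $\cW_p^p(\nu,\mu)$ is the least value of $\bE|X - Y|^p$ over all couplings $X \sim \nu$, $Y \sim \mu$. Write $Q_\nu(u) := \inf\{x : \nu((-\infty,x]) \geq u\}$, $0 < u < 1$, for the quantile function, and define $Q_\nu(0)$ and $Q_\nu(1)$ as limits, possibly infinite. All we need from optimal transport is the formula \cite[Theorem 2.10]{BL19}
\begin{equation} \label{eqn:quantile}
\cW_p^p(\nu,\mu) = \int_0^1 |Q_\nu(u) - Q_\mu(u)|^p \dd u.
\end{equation}

Throughout, we write
\[
\mu_n = \sum_{j=1}^k w_j \delta_{y_j}, \qquad y_1 < \cdots < y_k, \quad w_j > 0,
\]
and put $u_0 := 0$ and $u_j := w_1 + \cdots + w_j$. Thus $Q_0 := Q_{\mu_n}$ equals $y_j$ on $(u_{j-1},u_j)$.

\begin{definition}[Wasserstein projection]
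A projection of $\mu_n$ onto $\cF$ is any $\hat\mu_n \in \cF$ which attains the minimum in \eqref{eqn:projection}.
\end{definition}

Our proofs apply to an arbitrary projection, so they do not depend on its existence or uniqueness. For completeness, both are verified in Appendix \ref{sec:appendix}.

\subsection{Chords}
Let $\varphi$ be a real-valued concave function on an interval $I$. For $a < b$ in $I$, the {\it chord} $L_{a,b}$ is the affine function on $\bR$ which agrees with $\varphi$ at $a$ and $b$. For $a$ in the interior of $I$, we let $L_{a,a}$ be either of the one-sided tangents at $a$. In both cases, concavity gives
\begin{equation} \label{eqn:chord}
L_{a,b} \leq \varphi \ \text{ on } [a,b], \qquad L_{a,b} \geq \varphi \ \text{ on } I \setminus (a,b).
\end{equation}
Chords of a convex function are defined in the same way and satisfy the reverse inequalities.

\section{Monotone density estimation} \label{sec:monotone}

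In this section, we prove the structure theorem for non-increasing densities. Let $\cQ_{m,p}$ be the set of convex non-decreasing functions $Q \in L^p(0,1)$ with $Q(0) = 0$. As in \cite{MW26}, the model $\cF_{m,p}$ consists of the distributions whose quantile functions lie in $\cQ_{m,p}$; it allows an atom at the origin in addition to a non-increasing density.

Assume $y_1 > 0$. Let $\hat\mu_n$ be a projection of $\mu_n$ onto $\cF_{m,p}$, with quantile function $\hat Q$. We use its optimality only through the following observation.

\begin{lemma} \label{lem:between}
If $Q \in \cQ_{m,p}$ and $Q(u)$ lies between $\hat Q(u)$ and $Q_0(u)$ for a.e.~$u$, then $Q = \hat Q$.
\end{lemma}
\begin{proof}
Almost everywhere we have $|Q - Q_0| \leq |\hat Q - Q_0|$, with strict inequality where $Q \neq \hat Q$. By \eqref{eqn:quantile} and optimality, $Q = \hat Q$ a.e., and hence everywhere by continuity.
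\end{proof}

\begin{proposition} \label{prop:no.atom}
We have $\hat Q(u) \geq y_1 u$ for all $u \in (0,1)$.
\end{proposition}
\begin{proof}
Since $y_1 u \leq Q_0(u)$, Lemma \ref{lem:between} applies to $Q(u) = \max\{\hat Q(u), y_1 u\}$.
\end{proof}

\begin{theorem} \label{thm:monotone}
Let $p > 1$ and $x_1, \ldots, x_n > 0$. Then any projection $\hat\mu_n$ of $\mu_n$ onto $\cF_{m,p}$ has a non-increasing density, whose support is a compact interval made up of at most $k$ intervals of constancy.
\end{theorem}
\begin{proof}
Since $\hat Q$ is non-decreasing, for each $j$ there is $v_j \in [u_{j-1},u_j]$ such that
\[
\hat Q < y_j \ \text{ on } (u_{j-1},v_j), \qquad \hat Q \geq y_j \ \text{ on } (v_j,u_j).
\]
Let $\ell_j$ be the chord of $\hat Q$ over $[u_{j-1},v_j]$. It is well defined, because $v_1 > 0$, and $\hat Q(1) \leq y_k$ if $v_k = 1$. Each $\ell_j$ is non-decreasing, and $\ell_j(0) \leq 0 = \ell_1(0)$. Hence
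\[
Q := \max\{\ell_1, \ldots, \ell_k\} \in \cQ_{m,p}.
\]
On $(u_{j-1},v_j)$, the convex form of \eqref{eqn:chord} gives $\ell_i \leq \hat Q \leq \ell_j$ for $i \neq j$, so
\[
\hat Q \leq Q = \ell_j \leq \hat Q(v_j) \leq y_j.
\]
On $(v_j,u_j)$, it gives $\ell_i \leq \hat Q$ for all $i$, so
\[
y_j \leq \hat Q(v_j) \leq \ell_j \leq Q \leq \hat Q.
\]
By Lemma \ref{lem:between}, $\hat Q = Q$. Thus $\hat Q$ is bounded and has at most $k$ affine pieces. Their slopes increase, and are positive by Proposition \ref{prop:no.atom}. A piece of slope $s$ corresponds to an interval on which $\hat\mu_n$ has density $1/s$, which proves the theorem.
\end{proof}

\section{Log-concave density estimation} \label{sec:log.concave}

In this section, we treat the model $\cF_{lc}$ which consists of the point masses and the distributions with a density $e^\varphi$, where $\varphi : \bR \to [-\infty,\infty)$ is concave. All moments of such distributions are finite. We first show that a projection has a compactly supported density.

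\begin{proposition} \label{prop:lc.basic}
Let $k \geq 2$ and let $\hat\mu_n$ be a projection of $\mu_n$ onto $\cF_{lc}$. Then
\begin{itemize}
\item[(i)] $\hat\mu_n$ is not a point mass;
\item[(ii)] $\hat\mu_n$ has compact support.
\end{itemize}
\end{proposition}
\begin{proof}
(i) For $\epsilon > 0$, the function $c + \epsilon(u - \frac12)$ is the quantile function of a uniform distribution, which is log-concave. The derivative $\rho$ of $z \mapsto |z|^p$ is continuous and strictly increasing, so the step function $h := \rho(c - Q_0)$ is non-increasing and not constant. Therefore
\[
\left.\frac{\mathrm{d}}{\mathrm{d}\epsilon}\right|_{\epsilon = 0} \int_0^1 \big|c + \epsilon(u - \tfrac12) - Q_0(u)\big|^p \dd u = \int_0^1 (u - \tfrac12)\big(h(u) - h(\tfrac12)\big) \dd u < 0,
\]
and $\delta_c$ is not optimal.

(ii) Let $(X,Y)$ be an optimal coupling of $(\hat\mu_n,\mu_n)$ and let $M := \max_j |y_j|$. Take $R > M$ so large that the event $A := \{|X| > R\}$ has probability at most $1/2$. The conditional law $\nu$ of $X$ given $|X| \leq R$ is log-concave, and $\nu \leq 2\hat\mu_n$. Let $X' \sim \nu$ be independent of $(X,Y)$. Replacing $X$ by $X'$ on $A$ produces a coupling of $(\nu,\mu_n)$, so optimality gives
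\[
0 \leq \bE\big[(|X' - Y|^p - |X - Y|^p) \mathbf{1}_A\big] \leq \bP(A)\big(2\,\bE(|X| + M)^p - (R - M)^p\big).
\]
For large $R$ the last factor is negative, and so $\bP(A) = 0$.
\end{proof}

The next lemma uses two chords to draw the mass of an interval towards a point $y$.

\begin{lemma} \label{lem:rearrange}
Let $f = e^\varphi$ be a log-concave density, let $a < b$ be interior points of its support, and let $y \in \bR$. There exist $r \geq 0$ and a log-concave probability density $g$ such that
\begin{itemize}
\item[(i)] $g = f$ outside $[a,b]$;
\item[(ii)] on $[a,b]$, $\log g$ is the minimum of two affine functions;
\item[(iii)] $g(x) \geq f(x)$ if $|x - y| < r$, and $g(x) \leq f(x)$ if $|x - y| > r$.
\end{itemize}
\end{lemma}
\begin{proof}
For $r \geq 0$, let $\alpha \leq \beta$ be the points of $[a,b]$ nearest to $y - r$ and $y + r$. Using the chords of $\varphi$, define
\[
\varphi_r := \min\{L_{a,\alpha}, L_{\beta,b}\} \ \text{ on } [a,b], \qquad \varphi_r := \varphi \ \text{ elsewhere},
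\]
where $L_{a,a}$ has slope $\varphi'(a+)$ and $L_{b,b}$ has slope $\varphi'(b-)$. By \eqref{eqn:chord}, $\varphi_r$ agrees with $\varphi$ at $a$ and $b$, and
\begin{equation} \label{eqn:signs}
\varphi_r \geq \varphi \ \text{ on } [\alpha,\beta], \qquad \varphi_r \leq \varphi \ \text{ on } [a,\alpha] \cup [\beta,b].
\end{equation}
Both chords have slopes in $[\varphi'(b-),\varphi'(a+)]$, so $\varphi_r$ is concave on $\bR$. Also, $|x - y| < r$ on $(\alpha,\beta)$ and $|x - y| > r$ on $[a,\alpha) \cup (\beta,b]$. Hence $g = e^{\varphi_r}$ satisfies (i)--(iii) for every $r$.

The slopes of the two chords are continuous in $r$, and hence so is $\int e^{\varphi_r}$. By \eqref{eqn:signs}, this integral is at most $1$ for $r = 0$, when $\alpha = \beta$, and at least $1$ for large $r$, when $[\alpha,\beta] = [a,b]$. Choose $r$ for which it equals $1$.
\end{proof}

\begin{theorem} \label{thm:log.concave}
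Let $p > 1$ and let $\hat\mu_n$ be a projection of $\mu_n$ onto $\cF_{lc}$. If $k = 1$, then $\hat\mu_n = \mu_n$. If $k \geq 2$, then $\hat\mu_n$ has a density whose support is a compact interval, on which its logarithm has at most $2k$ affine pieces.
\end{theorem}
\begin{proof}
If $k = 1$, then $\mu_n \in \cF_{lc}$ and the claim is clear. Let $k \geq 2$. By Proposition \ref{prop:lc.basic}, $\hat\mu_n$ has a compactly supported log-concave density $f = e^\varphi$. The points $t_j := Q_{\hat\mu_n}(u_j)$ divide its support into {\it cells} $C_j := (t_{j-1},t_j)$ of mass $w_j$. If a density $g$ also gives mass $w_j$ to every $C_j$, then sending $C_j$ to $y_j$ transports $g$ to $\mu_n$. So
\begin{equation} \label{eqn:cells}
\cW_p^p(g,\mu_n) \leq \sum_{j=1}^k \int_{C_j} |x - y_j|^p g(x) \dd x,
\end{equation}
and by \eqref{eqn:quantile} equality holds for $g = f$.

Fix $j$ and points $a < b$ in $C_j$, and take $r$ and $g$ from Lemma \ref{lem:rearrange} with $y = y_j$. Since $g = f$ outside $[a,b]$, we have $\int_a^b (g - f) = 0$, and the masses of the cells are unchanged. By optimality and \eqref{eqn:cells},
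\[
0 \leq \int_a^b |x - y_j|^p (g - f) \dd x = \int_a^b \big(|x - y_j|^p - r^p\big)(g - f) \dd x.
\]
The last integrand is non-positive by Lemma \ref{lem:rearrange}(iii), and its first factor has at most two zeros. As $f$ and $g$ are continuous on $[a,b]$, they coincide there.

Thus $\varphi$ has at most two affine pieces on every compact subinterval of $C_j$. Its right derivative therefore takes at most two values on $C_j$, so each of the $k$ cells carries at most two pieces.
\end{proof}

\section{Number of pieces and an example} \label{sec:count}

Both structure theorems are now proved. In this section, we go further on the question, raised in \cite[Section 6]{MW26}, of how many break points there are. The idea is that the first variation of the transport cost is given by a Kantorovich potential $\psi$ (see \cite[Section 7.2]{S15}); we check what we need directly. The intervals on which $\psi < 0$ then play the role that the observations play in maximum likelihood.

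\begin{proposition} \label{prop:count}
In Theorem \ref{thm:log.concave} with $k \geq 2$, there are at most $k - 1$ pieces.
\end{proposition}
\begin{proof}
We keep the notation of the previous proof. By the theorem, $S := (t_0,t_k)$ is bounded and $\varphi$ is bounded on $S$. Put $\psi_j(x) := |x - y_j|^p - \lambda_j$. Choose the constants $\lambda_j$ so that setting $\psi := \psi_j$ on $[t_{j-1},t_j]$ defines a continuous function with $\int_S \psi f = 0$.

\medskip

{\it Step 1.} If $\Delta : S \to \bR$ is bounded, $\varphi + \Delta$ is concave, and $\psi\Delta \leq 0$, then $\Delta = 0$.

For $0 < \epsilon < 1$, the density $f_\epsilon$ proportional to $f e^{\epsilon\Delta}$ on $S$ is log-concave. Let $s_j$ be its $u_j$-quantile. Since $f_\epsilon - f = O(\epsilon)$ uniformly and $f$ is bounded away from zero on $S$, we have $s_j - t_j = O(\epsilon)$. By \eqref{eqn:quantile}, $\cW_p^p(f,\mu_n) = \sum_j \lambda_j w_j$, and
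\begin{align*}
0 &\leq \cW_p^p(f_\epsilon,\mu_n) - \cW_p^p(f,\mu_n) = \sum_{j=1}^k \int_{s_{j-1}}^{s_j} \psi_j f_\epsilon \\
&= \int_S \psi f_\epsilon + \sum_{j=1}^{k-1} \int_{t_j}^{s_j} (\psi_j - \psi_{j+1}) f_\epsilon = \epsilon \int_S \psi \Delta f + o(\epsilon),
\end{align*}
where the last equality uses $\int_S \psi f = 0$ and $\psi_j(t_j) = \psi_{j+1}(t_j)$. So $\int_S \psi\Delta f \geq 0$, which forces $\psi\Delta = 0$. Since $\Delta$ is continuous and $\psi$ has finitely many zeros, $\Delta = 0$.

\medskip

{\it Step 2.} On $S$, $\varphi$ is the minimum of at most $k - 1$ of its chords.

The open set $N := \{x \in S : \psi(x) < 0\}$ is neither empty nor all of $S$, because $\int_S \psi f = 0$. Its intersection with each $[t_{j-1},t_j]$ is an interval. Hence it has $l \leq k$ components $(a_1,b_1), \ldots, (a_l,b_l)$, listed from left to right. Step 1 with $\Delta(x) = -\operatorname{dist}(x,[a_1,b_l])$ shows that $S = (a_1,b_l)$, and so $l \geq 2$. By \eqref{eqn:chord}, the function
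\[
\tilde\varphi := \min_{1 \leq i < l} L_{b_i,a_{i+1}}
\]
satisfies $\tilde\varphi \geq \varphi$ on $N$ and $\tilde\varphi \leq \varphi$ on $S \setminus N$. Step 1 with $\Delta = \tilde\varphi - \varphi$ gives $\varphi = \tilde\varphi$.
\end{proof}

\begin{example}[Two distinct observations]
If $k = 2$, the projection is a truncated exponential or uniform distribution, whatever the weights and the value of $p$. For $\mu_n = (1/2)\delta_{-1} + (1/2)\delta_1$ it is symmetric by uniqueness, hence of the form $\mathrm{Unif}(-c,c)$. When $p = 2$, minimizing $\int_0^1 (cu - 1)^2 \dd u$ gives $c = 3/2$, in agreement with \cite[Example 4.4]{MW26}. Here $\psi(x) = (|x| - 1)^2 - 1/4$ and $N = \{x : 1/2 < |x| < 3/2\}$.
\end{example}

\section{Discussion} \label{sec:discussion}

In both models, the form of the Wasserstein projection follows from a comparison with chords, much as it does for maximum likelihood. We leave the following questions open.
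\begin{enumerate}
\item[1.] Our bounds on the number of pieces hold for all data, and we have not shown that they are attained for every $k$. What is the typical number of pieces for a sample from a smooth density?
\item[2.] Zobel and Munk \cite{ZM26} point out that the estimator can be defined for other families, such as $s$-concave densities with $s \geq -2$. It would be interesting to find the form of the projection for these models, and to decide when it has a density.
\end{enumerate}

\appendix

\section{Existence and uniqueness} \label{sec:appendix}

The following fact is due to \cite{MW26}, and the convexity argument below is theirs. It is not used in any of the proofs above.

\begin{proposition}
For $p > 1$, $\mu_n$ has exactly one projection onto each of $\cF_{m,p}$ and $\cF_{lc}$.
\end{proposition}
\begin{proof}
The quantile functions of a minimizing sequence are monotone and bounded in $L^p$, hence uniformly bounded on compact subsets of $(0,1)$. By Helly's theorem, a subsequence converges pointwise to a non-decreasing function $Q$, and the corresponding distributions converge weakly. By Fatou's lemma, $\|Q - Q_0\|_p$ is at most the infimum in \eqref{eqn:projection}. It remains to see that the limit lies in the model. In the monotone case, $Q$ inherits convexity and the bound $0 \leq Q(u) \leq 2uQ(1/2)$ for $u \leq 1/2$, so $Q \in \cQ_{m,p}$. In the other case, weak limits of log-concave distributions are log-concave \cite[Proposition 3.6]{SW14}.

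Uniqueness follows from the strict convexity of $Q \mapsto \|Q - Q_0\|_p^p$, provided that the quantile functions of the model are closed under averaging. This is clear for $\cQ_{m,p}$. A distribution other than a point mass is log-concave if and only if its quantile function is continuously differentiable with $Q' > 0$ and $1/Q'$ concave \cite[Proposition A.1]{B96}. Averaging two such functions replaces $1/Q'$ by the harmonic mean of two positive concave functions. This is concave, since the harmonic mean is jointly concave and increasing in each argument. Averaging with a constant gives an affine image of the distribution, which is again log-concave.
\end{proof}

\end{document}
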